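# Local convergence of the multiple birth-and-death algorithm for finite-range energies, uniformly in the size of the image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descombes, Minlos and Zhizhina proved that their discrete birth-and-death chain finds the minimizers of an energy on hard disc configurations in a fixed bounded domain. For energies with bounded increments and finite range, we prove a local form of this theorem which is uniform in the planar domain and in the initial law. At a fixed time and in every window, the law of the chain satisfies the Gibbs equations up to an explicit error that does not depend on the domain. For a continuous energy, sufficiently slow cooling and domains growing to the plane, all limit laws are carried by ground states. We assume neither translation invariance nor a mixing condition, but we need the time and the inverse step to be triply exponential in the inverse temperature $\beta$. For Lipschitz energies and steps at most $1/t$, we also bound the excess energy per unit area at time $t$ by $O(\log\beta/\beta+\beta/\log t)$, and we give examples attaining this order.

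**Key-words:** object extraction, birth-and-death dynamics, simulated annealing, ground states, relative entropy

## 1 Introduction

We extend to images of arbitrary size the convergence theorem for the multiple birth-and-death algorithm of Descombes, Minlos and Zhizhina [1]. The objects in an image are represented by discs, whose centres lie in a bounded set $V\subset\mathbb R^2$ and obey a hard core constraint. One looks for a configuration of least energy.

At each step, discs die independently with probabilities determined by the energy and the inverse temperature $\beta$. New discs are then born with an intensity proportional to the time step $\delta$. The main theorem of [1] fixes the domain, a smooth energy with non-degenerate minimizers and an initial law of bounded density. It shows that the law at time $t$ concentrates on the minimizers when $\delta\to0$, $t\to\infty$ and $\beta\to\infty$, the proof taking the limits in this order.

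When $V$ is fixed and $\delta\to0$, a step almost never changes more than one disc. The algorithm, however, is designed for large images, where many discs change at every step and the run is too short for global equilibrium. To cover this regime one needs conditions on $\beta,t,\delta$ that do not involve $V$. For energies with bounded increments and finite range, and for all initial laws, we prove that:

1) in every window of size $\ell$, the law at time $t$ satisfies the Gibbs equations up to an error $e^{C\beta\ell}(\log\log\Theta)^{-1/2}$, where $\Theta=\min(t,1/\delta)$ and $C$ does not depend on $V$;

2) if $\beta\to\infty$ and $\beta^{-1}\log\log\log\Theta\to\infty$, we recover the limit of [1] in the setting of that paper, while for a continuous energy on domains growing to the plane all limit laws are carried by ground states;

3) for Lipschitz energies, the mean energy per unit area exceeds that of the best configuration with clearance $\beta^{-2}$ by at most $C(\log\beta/\beta+\beta/\log\Theta)$.

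The order in 3) is attained when the hard core is at most a quarter of the range, $\beta$ is large, $t\ge e^{C\beta}$ and $\delta\le t^{-2}$. We do not claim that the rate in 1) is optimal.

Annealing of spatial birth-and-death processes in a fixed domain was studied by van Lieshout [2]. For the present algorithm, Zhizhina and Descombes [3] found a relation between the temperature and the step which ensures convergence to the global minima. In the classical theory [4] the admissible cooling speed is set by the largest energy barrier, which may grow with the domain. Logarithmic decay of the residual energy in large disordered systems was predicted by Huse and Fisher [5].

Our proofs use the free energy method of Holley [6], which Jahnel, Köppl, Steenbeck and Zass [7] developed for translation invariant birth-and-death dynamics in the continuum. Without translation invariance, Holley and Stroock [8] proved that the *stationary* laws of planar stochastic Ising models are Gibbs. Jahnel and Köppl [9] excluded time-periodic behaviour for reversible lattice systems in dimensions one and two. The first part of Appendix B is a quantitative hard core version of the argument of [8], and it controls averages over time.

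To reach a fixed time, we must also show that the local law eventually varies slowly. In dimension one this is due to Mountford [10] and to Ramírez and Varadhan [11]. We prove it in the plane by adding up, over dyadic time scales, an inequality known in physics as a thermodynamic uncertainty relation [12]. We know of no earlier occurrence of this step (Theorem 2).

## 2 Description of the model

### 2.1 Configuration space

Fix $0<\epsilon\le1$. For a Borel set $V\subset\mathbb R^2$, let $\Gamma(V)$ consist of the sets $\gamma\subset V$ whose points are at mutual distances at least $\epsilon$. The set $V$ is bounded unless we mention the whole plane. The space $\Gamma(\mathbb R^2)$ carries the vague topology, in which it is compact and metrizable. We put
$$V(\gamma)=\{y\in V:\operatorname{dist}(y,\gamma)\ge\epsilon\}.$$
We write $|V|$ for the area of $V$, and $\langle V\rangle$ for the number of squares $i+[0,1)^2$, $i\in\mathbb Z^2$, that meet $V$. "Per unit area" refers to division by $\langle V\rangle$.

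The Lebesgue–Poisson measure $\lambda$ equals $dx_1\cdots dx_n/n!$ on $n$-point sets and gives mass 1 to $\emptyset$. It factorizes over disjoint regions, gives mass $e^{|V|}$ to the finite subsets of $V$, and satisfies
$$\int\sum_{A\subset\gamma}g(\gamma\setminus A,A)\,\lambda(d\gamma)=\iint g(\eta,A)\,\lambda(d\eta)\lambda(dA).\tag{1}$$
Densities are extended by zero to sets that violate the hard core.

Let $Q_r=[-r,r]^2$. A *window of size* $\ell\in\{1,2,\dots\}$ is a translate $\Lambda$ of $Q_\ell$, and $\Lambda^+$ is the same translate of $Q_{\ell+1}$. A function *depends on* $U$ if it is a function of $\gamma\cap U$.

### 2.2 Energy function

The energy $H$ is a measurable function of finite configurations with $H(\emptyset)=0$. Its increments $E(y,\gamma)=H(\gamma\cup y)-H(\gamma)$ always satisfy:

**(A1)** $|E(y,\gamma)|\le b$, for a constant $b>0$;

**(A2)** $E(y,\gamma)$ involves only the points of $\gamma$ within distance 1 of $y$.

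The range 1 is a choice of unit. After rescaling, every bounded energy on a bounded domain satisfies (A1) and (A2), so the setting of [1] is included. We assume the next condition only where we say so.

**(A3)** $|H(\{x_1,\dots,x_n\})-H(\{x_1',\dots,x_n'\})|\le b\sum_i|x_i-x_i'|$.

Fix an activity $z>0$. Throughout, $\beta\ge2$ and $M=e^{b\beta}$. **The positive constants $C,c$ depend only on $\epsilon,z,b$.** Translating $V$ and $H$ preserves the assumptions, so in proofs we centre windows at the origin.

The Gibbs measure $\mu=\mu^V$ has density $Z^{-1}z^{|\gamma|}e^{-\beta H(\gamma)}$ on $\Gamma(V)$. A set $U\subset V$ holds at most $C\langle U\rangle$ points. Hence the density of $\mu^U$, and the conditional density of $\mu$ in $U$ given the exterior, are at least $e^{-C\beta\langle U\rangle}$ on admissible configurations. The same bound holds for the marginal of $\mu$ on $U$: condition on the exterior of the 1-neighbourhood of $U$, and leave the added layer empty.

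For $r>0$, let $\bar H_r$ be the infimum of $H$ over the configurations with *clearance* $r$. These are the configurations that stay in $\Gamma(V)$ whenever each point is moved by at most $r$.

If $H$ is given on the whole plane, we call $\gamma\in\Gamma(\mathbb R^2)$ a *ground state* if no replacement of $\gamma$ by $(\gamma\setminus A)\cup B$ lowers the energy. Here $A\subset\gamma$ and $B$ are finite, and the points of $B$ are at distance greater than $\epsilon$ from each other and from $\gamma\setminus A$. The energy difference is well defined by (A2).

## 3 Convergence of measures

We recall Theorem 1 of [1]. Suppose that $V$ is a bounded domain and that $H$ is smooth, with finitely many global minimizers, all interior and non-degenerate. Then, as $\beta\to\infty$, $\mu$ converges weakly to a measure $\mu_\infty$ carried by the minimizers with the fewest discs. We need a local substitute for this statement.

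Let $G_\Lambda$ be the conditional expectation under $\mu$ given $\gamma\setminus\Lambda$, and let $\operatorname{Var}_\Lambda$ be the conditional variance. The *Gibbs defect* of a law $\nu$ in the window $\Lambda$ is
$$\Delta_\Lambda(\nu)=\sup\{|\nu(F-G_\Lambda F)|:\ |F|\le1,\ F\text{ depends on }\Lambda^+\}.$$
For such $F$, the function $G_\Lambda F$ also depends on $\Lambda^+$. If $V\subset\Lambda$, the defect is the total variation norm of $\nu-\mu$.

For $0<\omega\le1$, we call $\gamma$ *$\omega$-improvable in $\Lambda$* if for some $A\subset\gamma\cap\Lambda$
$$\lambda\{B\subset V\cap\Lambda:\ (\gamma\setminus A)\cup B\in\Gamma(V),\ H((\gamma\setminus A)\cup B)\le H(\gamma)-\omega\}\ge\omega .$$
This event is denoted by $I_{\Lambda,\omega}$. It depends on $\Lambda^+$. Finally, put
$$\nabla g(\eta,y)=g(\eta\cup y)-g(\eta),\qquad \kappa(d\eta,dy)=z\,\mu(d\eta)\mathbf 1_{V(\eta)}(y)\,dy .$$

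**Theorem 1.** *For every window $\Lambda$ of size $\ell$ and every bounded $g$,*
$$G_\Lambda\mathbf 1_{I_{\Lambda,\omega}}\le\omega^{-1}e^{C\ell^2-\beta\omega},\tag{2}$$
$$\int\operatorname{Var}_\Lambda g\,d\mu\le e^{C\beta\ell}\int_{y\in\Lambda}(\nabla g)^2\,d\kappa .\tag{3}$$

**Proof.** Fix the exterior of $\Lambda$, and let $w$ be the conditional density in $\Lambda$. If $\eta\cup A$ is improvable by removing $A$, then
$$w(\eta\cup A)\le\omega^{-1}e^{C\ell^2-\beta\omega}\int w(\eta\cup B)\,\lambda(dB).$$
Integrate over such pairs $(\eta,A)$. By (1), the left side gives at least the conditional probability of $I_{\Lambda,\omega}$. On the right, $A$ contributes at most $e^{|\Lambda|}$ and $(\eta,B)$ at most $2^{C\ell^2}$. This proves (2).

For (3) we use sweeping paths, as is done for lattice systems [13]. Let $\xi,\xi'$ be independent with density $w$, and let $x^1$ be the first coordinate of $x$. As $s$ runs through $\mathbb R$, the configuration
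$$(\xi'\cap\{x^1\le s-2\})\cup(\xi\cap\{x^1>s\})$$
stays admissible. It passes from $\xi$ to $\xi'$ by at most $C\ell^2$ single births and deaths.

Consider the move involving a point $y$. This point lies on an edge of the strip $\{s-2\le x^1\le s\}$. Denote by $L$ and $R$ the two sides of the strip. The move joins $\eta=\xi'_L\cup\xi_R$ and $\eta\cup y$. Put $\tilde\eta=\xi_L\cup\xi'_R$. The strip holds at most $C\ell$ points of $\xi$ and $\xi'$, and its two sides do not interact. Therefore
$$w(\xi)w(\xi')\le e^{C\beta\ell}w(\xi_L\cup\xi_R)\,w(\xi'_L\cup\xi'_R)=e^{C\beta\ell}w(\eta)w(\tilde\eta).$$
Single out $y$ by (1), and integrate out $\tilde\eta$ and the other points of the strip. The expected sum of $(\nabla g)^2$ along the path is then at most $e^{C\beta\ell}\iint w(\eta)(\nabla g)^2\lambda(d\eta)dy$, the integral being over admissible pairs. The Cauchy–Schwarz inequality along the path bounds $\mathbb E(g(\xi)-g(\xi'))^2$, and (3) follows by averaging over the exterior. ∎

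## 4 The continuous-time dynamics

The continuous process of [1] has generator
$$Lf(\gamma)=\sum_{x\in\gamma}e^{\beta E(x,\gamma\setminus x)}\big(f(\gamma\setminus x)-f(\gamma)\big)+z\int_{V(\gamma)}\big(f(\gamma\cup y)-f(\gamma)\big)dy .$$
This operator is bounded, and (1) gives $\mu(gLf)=-\int\nabla g\,\nabla f\,d\kappa$. We write $T_t=e^{tL}$, and $T^W_t$ for the semigroup in a subset $W\subset V$.

We call a law $\nu$ *tame* if, for all $t\ge0$ and $U\subset V$, the marginal of $\nu T_t$ on $U$ has $\lambda$-density at most $(zM)^{|\eta|}$ at $\eta$. The measure $\mu$ is tame by (A1). By Section 2.2, a tame law satisfies
$$\operatorname{Ent}\big(\text{marginal of }\nu T_t\text{ on }U\big)\le C\beta\langle U\rangle,\tag{4}$$
whether the relative entropy is taken with respect to $\mu^U$ or to the marginal of $\mu$. Theorem 4 will reduce arbitrary initial laws to tame ones.

**Theorem 2.** *Let $\nu$ be tame, and let $F$ depend on a window of size $\ell$, with $|F|\le1$. For $t\ge2\ell$,*
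$$\Big|\frac d{dt}\,\nu T_tF\Big|^2\le\frac{C\beta M^2}{\log(t/\ell)} .$$

The proof is given in Appendix A.

**Theorem 3.** *Let $\nu$ be tame and $t\ge3$. Then:*

*1) $\Delta_\Lambda(\nu T_t)\le e^{C\beta\ell}(\log\log t)^{-1/2}$ for every window $\Lambda$ of size $\ell$;*

*2) $\operatorname{Ent}(\nu T_t\,|\,\mu)\le C\langle V\rangle(1+\beta^2/\log t)$.*

The proof is given in Appendix B.

## 5 The approximation process

The transition operator $P_{\beta,\delta}$ of [1] acts in two stages. First, the points $x\in\gamma$ die independently with probabilities
$$\frac{\delta a_x}{1+\delta a_x},\qquad a_x=e^{\beta E(x,\gamma\setminus x)} .$$
Then a set $B$ is added to the set $\gamma_1$ of survivors. Its $\lambda$-density is proportional to $(z\delta)^{|B|}\mathbf 1\{\gamma_1\cup B\in\Gamma(V)\}$.

A *run* applies $P_{\beta_1,\delta_1},\dots,P_{\beta_n,\delta_n}$ to an arbitrary initial law. Its final law is denoted by $\nu_n$. For $\Theta\ge3$, the run is *$(\beta,\Theta)$-slow* if it ends with a stretch of steps on which
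$$\sum_j\delta_j\ge\Theta,\qquad\delta_j\le1/\Theta,\qquad|\beta_j-\beta|\le1/\Theta .$$
The chain of [1], with constant parameters and $t=n\delta$, corresponds to $\Theta=\min(t,1/\delta)$.

**Theorem 4.** *For every $(\beta,\Theta)$-slow run there are a tame law $\tilde\nu$ and a time $s\ge\frac12\Theta^{1/6}$ such that*
$$|\nu_n(F)-\tilde\nu T_sF|\le CM^6\Theta^{-1/6}$$
*whenever $|F|\le1$ and $F$ depends on a window of size at most $\frac12\Theta^{1/6}$.*

The proof is given in Appendix C. We can now state the main result.

**Main theorem.** *Assume (A1) and (A2). Let $\nu_n$ be the final law of a $(\beta,\Theta)$-slow run in a bounded set $V\subset\mathbb R^2$, started from any law.*

*1) For every window $\Lambda$ of size $\ell$ and every $\omega\in(0,1]$,*
$$\Delta_\Lambda(\nu_n)\le\frac{e^{C\beta\ell}}{\sqrt{\log\log\Theta}},\qquad 
\nu_n(I_{\Lambda,\omega})\le\frac{e^{C\beta\ell}}{\sqrt{\log\log\Theta}}+\frac{e^{C\ell^2-\beta\omega}}\omega .\tag{5}$$

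*2) Consider a sequence of runs with the same $\epsilon,z,b$, such that*
$$\beta\to\infty,\qquad\beta^{-1}\log\log\log\Theta\to\infty .\tag{6}$$
*For fixed $\ell$ and $\omega$, both quantities in (5) tend to zero, uniformly in $V$, $H$, the initial law and the position of $\Lambda$. Moreover:*

*(a) if $V$ and $H$ are fixed as in Theorem 1 of [1], then $\nu_n\to\mu_\infty$ weakly;*

*(b) if $H$ is a fixed continuous energy on the plane and the domains eventually contain every bounded set, then every weak limit point of $\nu_n$ is carried by the ground states. In particular, if there is only one ground state, $\nu_n$ converges to the unit mass at it.*

*3) If (A3) also holds, then*
$$\nu_n(H)\le\bar H_{\beta^{-2}}+C\langle V\rangle\Big(\frac{\log\beta}\beta+\frac\beta{\log\Theta}\Big).\tag{7}$$
*When $V$ is a closed rectangle with both sides at least $\beta$, one may replace $\bar H_{\beta^{-2}}$ by $\min H$.*

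**Proof.** 1) The defect never exceeds 2, so we may assume that $\log\log\Theta\ge e^{C\beta\ell}$ with $C$ large. Theorem 4 then applies to $(F-G_\Lambda F)/2$ and gives
$$\Delta_\Lambda(\nu_n)\le\Delta_\Lambda(\tilde\nu T_s)+CM^6\Theta^{-1/6}.$$
Theorem 3 yields the first bound in (5). The second follows from it and (2).

2) The uniform convergence is immediate from (5). For (a), take $\Lambda\supset V$. Then $\nu_n-\mu\to0$ in total variation, and $\mu\to\mu_\infty$ weakly.

For (b), suppose that $\gamma$ is not a ground state, and let $A,B$ be a replacement that lowers its energy. Choose $\ell$ so that $A\cup B$ lies in the interior of $Q_\ell$. The distance constraints on $B$ and the decrease of energy are strict inequalities. By continuity and (A2), they persist under small perturbations of $\gamma$ and $B$. Hence there are an open neighbourhood $O$ of $\gamma$ and an $\omega>0$ such that $O\cap\Gamma(V)\subset I_{Q_\ell,\omega}$ whenever $V\supset Q_\ell$. Thus $\nu_n(O)\to0$, and every limit point gives $O$ zero mass. Countably many such sets cover the complement of the ground states. The last assertion follows from the compactness of $\Gamma(\mathbb R^2)$.

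3) Since $|H|\le C\langle V\rangle$, we may assume that $\log\Theta\ge C\beta$ with $C$ large. In the lexicographic order,
$$H(\gamma)=\sum_{x\in\gamma}E(x,\{y\in\gamma:y<x\}).$$
Grouping the terms by unit squares writes $H$ as a sum of $\langle V\rangle$ functions, each bounded by $C$ and depending on a window of size 2. Theorem 4 gives
$$\nu_n(H)\le\tilde\nu T_sH+C\langle V\rangle/\beta .$$
Let $\rho$ be the density of $\tilde\nu T_s$. By Jensen's inequality, $\int\rho\log(\rho/z^{|\gamma|})\,d\lambda\ge-z|V|$. Hence
$$\beta\,\tilde\nu T_sH\le\operatorname{Ent}(\tilde\nu T_s\,|\,\mu)+z|V|-\log Z .$$
Let $r=\beta^{-2}$, and let $\gamma$ have clearance $r$. Moving each point within a disc of radius $r$ and using (A3), we get
$$Z\ge e^{-\beta H(\gamma)}\big(z\pi r^2e^{-\beta br}\big)^{|\gamma|}.$$
So $-\log Z\le\beta\bar H_r+C\langle V\rangle\log\beta$. Part 2 of Theorem 3 now gives (7).

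If $V$ is a rectangle as stated, cut it into rectangles with sides in $[\beta,2\beta]$. Take a minimizer and delete its points within distance 1 of the boundaries of the pieces. In each piece, dilate the remaining points about the centre by the factor $1+2r/\epsilon$. At most $C\langle V\rangle/\beta$ points are deleted, and the others move by at most $C/\beta$. For $\beta\ge C$ the result has clearance $r$, so $\bar H_r\le\min H+C\langle V\rangle/\beta$. For bounded $\beta$ this inequality is trivial. ∎

Both terms in (7) are needed.

**Theorem 5.** *Let $\epsilon\le1/4$, $\beta\ge C$, $t=n\delta\ge e^{C\beta}$ and $\delta\le t^{-2}$. There are a square $V$ and an energy satisfying (A1)–(A3) such that the chain $P_{\beta,\delta}$, started from $\emptyset$, satisfies*
$$\nu_n(H)\ge\bar H_{\beta^{-2}}+c\langle V\rangle\Big(\frac{\log\beta}\beta+\frac\beta{\log t}\Big).$$

The proof is given in Appendix D. Distant copies of the example evolve independently, so there are also examples with $\langle V\rangle$ arbitrarily large.

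**Remark.** The triple logarithm in (6) is the cost of treating every window of an arbitrarily large domain. If $V\subset Q_\ell$, then (3) bounds the spectral gap of $L$. The total variation norm of $\tilde\nu T_s-\mu$ is then at most $e^{C\beta\ell^2}\exp(-se^{-C\beta\ell})$. By Theorem 4, statement 2(a) therefore holds as soon as $\Theta\ge e^{C\beta\ell}$, for a larger $C$. On the other hand, Theorem 5 shows that with $t=e^{D\beta}$ and $\delta\le t^{-2}$ the excess energy per unit area does not tend to zero uniformly, however large the constant $D$ is.

## 6 Application to object detection in large images

### 6.1 Model

The detection energy of [1] has the form
$$H(\gamma)=\alpha\sum_{x\in\gamma}H_1(x)+\sum_{\{x,y\}\subset\gamma}H_2(x,y),\qquad\alpha>0 .$$
The data term satisfies $|H_1|\le1$. The overlap penalty satisfies $0\le H_2\le1$ and vanishes beyond one disc diameter. With this diameter as the unit, (A1) and (A2) hold with constants that do not depend on the image. So (5) applies to every image, although $H_1$ is only piecewise constant. If $H_1$ is interpolated linearly between pixels, (A3) holds as well, after increasing $b$.

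### 6.2 Cooling schedules

Take $\delta_j=j^{-1/2}$ and any sequence $\beta_j\to\infty$ with $\beta_{j+1}-\beta_j=o(1/j)$. For large $n$, the last $\lceil n^{3/4}\rceil$ steps show that the run is $(\beta_n,n^{1/4})$-slow. Two choices are of interest for large $j$.

- With $\beta_j=(\log\log\log j)^{1/2}$, condition (6) holds.
- With $\beta_j=(\log j\,\log\log j)^{1/2}$, the excess energy per unit area in (7) is $O\big(\sqrt{\log\log n/\log n}\big)$ after $n$ steps.

Neither schedule depends on the image or on its size. These statements concern the chain of Section 5, which is the one analysed in [1]. The implementation described there uses sequential deaths and a non-uniform birth map.

### 6.3 An example with a unique limit

Consider an infinite image with $H_1$ continuous. Suppose that $\{H_1\le0\}$ is a union of compact sets $U_i$ at mutual distances greater than 1. Their diameters need not be bounded. Suppose also that $H$ has a unique minimizer $\gamma_i$ on each $\Gamma(U_i)$, with mutual distances greater than $\epsilon$.

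A ground state has no point where $H_1>0$, since deleting such a point lowers the energy. Its part in $U_i$ must then be $\gamma_i$, since otherwise replacing it by $\gamma_i$ lowers the energy. By 2(b), under the first schedule the chain converges in law to $\bigcup_i\gamma_i$, however fast the domains of successive runs grow to the plane.

## 7 Conclusion

For planar energies with bounded increments and finite range, the convergence theorem of [1] holds window by window, with parameters independent of the image size and from any initial law. For Lipschitz energies, (7) gives the worst-case order of the excess energy per unit area in the range of Theorem 5.

We do not know whether (6) can be weakened to $\beta^{-1}\log\Theta\to\infty$. The proofs of Theorem 2 and of the first part of Theorem 3 both use the dimension, and they do not extend to three-dimensional images.

## Appendix A. Proof of Theorem 2

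In Appendices A and B we may replace $\nu$ by the tame law $(1-\alpha)\nu+\alpha\mu$, and let $\alpha\to0$ at the end. All densities are then bounded above and away from zero. Since $L$ is bounded, this justifies differentiating entropies. Functions on $\Gamma(V\cap Q_r)$ are regarded as functions on $\Gamma(V)$ through $\gamma\mapsto\gamma\cap Q_r$.

We begin with the standard bound on the speed of propagation.

**Lemma 1.** *There is a constant $C_0\ge2$ such that $v=C_0M$ has the following property. Let $W,W'\subset V$, $\gamma\in\Gamma(W)$ and $\gamma'\in\Gamma(W')$, with $W\cap Q_r=W'\cap Q_r$ and $\gamma\cap Q_r=\gamma'\cap Q_r$. If $F$ depends on $Q_a$, $a\ge1$, $|F|\le1$ and $r\ge a+vs$, then*
$$|T^W_sF(\gamma)-T^{W'}_sF(\gamma')|\le Ca^2e^{-(r-a)} .$$

**Proof.** Cut the plane into cells of side $\epsilon/2$. Each cell holds at most one point. Drive both processes by the same Poisson attempts. Births are attempted with intensity $z\,dy\,ds$ and accepted when admissible. Deaths are attempted in each cell at rate $M$, and accepted when a common uniform mark is below $e^{\beta E}/M$.

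The first disagreement in a cell contained in $Q_r$ occurs at an attempt in that cell. It requires an earlier disagreement in a cell within distance 1. A disagreement in $Q_a$ at time $s$ therefore yields a chain of $k=\lfloor(r-a)/2\rfloor$ attempts at decreasing times. The chain starts in a cell meeting $Q_a$, and consecutive cells are within distance 1.

The expected number of such chains is at most $Ca^2(CMs)^k/k!$. If $r-a\ge2$ and $C_0$ is large, this is at most $Ca^2e^{-2k}$. If $r-a<2$, the lemma is trivial. ∎

The next inequality is a form of the uncertainty relation of [12].

**Lemma 2.** *In any bounded domain, let $\nu=u\mu$ with $u$ bounded above and away from zero. For bounded $f$ and $s>0$,*
$$s^2\,|\nu(T_sLf)|^2\le\tfrac12\operatorname{Ent}(\nu|\mu)\;\nu\big(T_s(f^2)-(T_sf)^2\big).$$

**Proof.** For $0\le a\le s$ put $u_a=T_au$, $f_a=T_{s-a}f$ and $\hat u_a(\eta,y)=u_a(\eta)+u_a(\eta\cup y)$. By reversibility,
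$$\nu(T_sLf)=-\int\nabla u_a\nabla f_a\,d\kappa\quad\text{for every }a .$$
Integrating over $a$ and using the Cauchy–Schwarz inequality gives
$$s^2|\nu(T_sLf)|^2\le\int_0^s\!\!\int\frac{(\nabla u_a)^2}{\hat u_a}\,d\kappa\,da\;\cdot\int_0^s\!\!\int\hat u_a(\nabla f_a)^2\,d\kappa\,da .$$
We have $(p-q)^2/(p+q)\le\frac12(p-q)\log(p/q)$ and
$$\int\nabla u_a\nabla\log u_a\,d\kappa=-\frac d{da}\operatorname{Ent}(\nu T_a|\mu).$$
So the first factor is at most $\frac12\operatorname{Ent}(\nu|\mu)$. The second factor is computed from
$$\int\hat u_a(\nabla f_a)^2d\kappa=\mu\big(u_a[L(f_a^2)-2f_aLf_a]\big)=\frac d{da}\,\mu(u_af_a^2).\qquad∎$$

**Proof of the theorem.** Fix $t$ and put
$$\psi(s)=\nu T_{t-s}\big[(T_sF)^2\big]\in[0,1],\qquad0\le s\le t .$$
Let $\ell\le s\le t/2$ and $r=\ell+1+2vs$, so that $r\le CMs$. Let $T'$ and $L'$ refer to the domain $V\cap Q_r$, and let $\nu'$ be the marginal of $\nu T_{t-2s}$ on it. Note that $L'F=LF$. By (4), the entropy of $\nu'$ is at most $C\beta M^2s^2$. In the plane, this factor $s^2$ cancels the one in Lemma 2. That lemma, applied to $f=T'_sF$, gives
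$$|\nu'(T'_{2s}LF)|^2\le C\beta M^2\,\nu'\big(T'_s[(T'_sF)^2]-(T'_{2s}F)^2\big).\tag{8}$$

We now remove the primes. Lemma 1 applies directly to $T'_{2s}F$. It also applies to $T'_{2s}LF$, since $LF$ depends on $Q_{\ell+1}$ and is bounded by $CM\ell^2$. For the remaining term, put $h=T_s^{V\cap Q_{\ell+vs}}F$. Both $T_sF$ and $T'_sF$ are within $C\ell^2e^{-vs}$ of $h$, and Lemma 1 applies to $h^2$, which depends on $Q_{\ell+vs}$. Each of these errors is at most $C(Ms)^4e^{-vs}\le Ce^{-s}$. Thus (8) gives
$$|\nu T_tLF|^2\le C\beta M^2\big(\psi(s)-\psi(2s)+Ce^{-s}\big).$$
The left side does not depend on $s$. Sum over $s=2^j\ell$ with $0\le j<\lfloor\log_2(t/\ell)\rfloor$. The differences of $\psi$ telescope, so the right sides add up to at most $C\beta M^2$. ∎

## Appendix B. Proof of Theorem 3

### The defect in a window

We may assume that $\log\log t\ge e^{C\beta\ell}$ with $C$ large.

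Let $\rho$ be the $\lambda$-density of the process at a given time, and let $\rho_k$ be its marginal on $Q_k$. Let $u_k$ be the density of this marginal with respect to $\mu^{V\cap Q_k}$, and $S_k$ the corresponding relative entropy. For $\eta\cup y\in\Gamma(V\cap Q_k)$ define
$$q_k^+=z\int\rho(\eta\cup\zeta)\mathbf 1_{V(\eta\cup\zeta)}(y)\,\lambda(d\zeta),\qquad 
q_k^-=\int\rho(\eta\cup y\cup\zeta)\,e^{\beta E(y,\eta\cup\zeta)}\lambda(d\zeta),$$
$$p_k^+=z\rho_k(\eta),\qquad p_k^-=\rho_k(\eta\cup y)\,e^{\beta E(y,\eta)},$$
where $\zeta$ ranges over subsets of $V\setminus Q_k$. The derivative of $S_k$ is the mean of $L\log u_k$. By (1),
$$S_k'=\iint(q_k^+-q_k^-)\log\frac{p_k^-}{p_k^+}\,\lambda(d\eta)\,dy .\tag{9}$$

Let $D_k$ be the integral of $\big(\sqrt{q_k^+}-\sqrt{q_k^-}\big)^2$ over all $\eta$ and over $y\in Q_{k-1}$. Let $d_k$ be the same integral over $y\in Q_k\setminus Q_{k-1}$. The functions $q_k^\pm$ are obtained from $q_{k+1}^\pm$ by integrating out the points in $Q_{k+1}\setminus Q_k$. The Cauchy–Schwarz inequality therefore gives
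$$D_{k+1}\ge D_k+d_k .\tag{10}$$

For $y\in Q_{k-1}$ we have $q_k^\pm=p_k^\pm$, so these $y$ contribute at most $-4D_k$ to (9).

For the other $y$, dropping the index $k$, we have $q^+\le p^+$ and $q^-\le M^2p^-$. The integrand in (9) is positive in only two cases. In each of them we use $\log x\le\sqrt x$.

- If $q^+>q^-$ and $p^->p^+$, then $(\sqrt{q^+}+\sqrt{q^-})\log(p^-/p^+)\le2\sqrt{p^-}$.
- If $q^->q^+$ and $p^+>p^-$, then $(\sqrt{q^+}+\sqrt{q^-})\log(p^+/p^-)\le2M\sqrt{p^+}$.

So the integrand is at most $2M\,|\sqrt{q^+}-\sqrt{q^-}|\,\sqrt{p^++p^-}$. The shell $Q_k\setminus Q_{k-1}$ has area at most $Ck$ and holds at most $Ck$ points. Hence each of $p^\pm,q^\pm$ has integral at most $CMk$ over it. With $A=CM^3$ we obtain
$$S_k'\le-4D_k+\sqrt{Akd_k},\qquad d_k\le Ak .$$

Put $\tau=(\log t)^{1/4}$ and $K=\lfloor\tau^{1/4}\rfloor$, and denote averages over $[t,t+\tau]$ by a bar. By (4), $0\le S_k\le C\beta k^2$. Thus, for $k\le K$,
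$$4\bar D_k\le C_1\beta\tau^{-1/2}+\sqrt{Ak\bar d_k}.$$
Suppose that $\bar D_{\ell+1}>C_1\beta\tau^{-1/2}$. By (10) the same holds for all larger indices. For $\ell+1\le k\le K$ it follows that $\bar D_k\le\sqrt{Ak\bar d_k}\le Ak$. Then (10) gives $\bar D_{k+1}\ge\bar D_k+\bar D_k^2/(Ak)$, and hence
$$\frac1{\bar D_k}-\frac1{\bar D_{k+1}}\ge\frac1{Ak+\bar D_k}\ge\frac1{2Ak}.$$
Summing over $k$ gives $\bar D_{\ell+1}\le2A/\log(K/(\ell+1))$. Whether or not the supposition holds, there is therefore a time $t'\in[t,t+\tau]$ at which
$$D_{\ell+1}\le CM^3/\log\log t .$$

At this time, work in the domain $V\cap\Lambda^+$, with $\Lambda=Q_\ell$ and $u=u_{\ell+1}$. By (A2) the operator $G_\Lambda$ is unchanged, and $D_{\ell+1}=\int_{y\in\Lambda}(\nabla\sqrt u)^2d\kappa$. Let $u'$ be the value of $u$ after resampling $\Lambda$. Factorizing $u-u'$ and using (3), we get
$$\Delta_\Lambda(\nu T_{t'})\le\mathbb E|u-u'|\le2\big(\mathbb E(\sqrt u-\sqrt{u'})^2\big)^{1/2}\le e^{C\beta\ell}D_{\ell+1}^{1/2},$$
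where the expectations are under $\mu^{V\cap\Lambda^+}$. Finally, Theorem 2 applied to $(F-G_\Lambda F)/2$ gives
$$\Delta_\Lambda(\nu T_t)\le\Delta_\Lambda(\nu T_{t'})+C\tau M\sqrt{\beta/\log t}.$$
This proves part 1.

### The entropy per unit area

Let $u$ be the density of $\nu T_s$ with respect to $\mu$, and put
$$\Pi_U=\int_{y\in U}\nabla u\,\nabla\log u\,d\kappa\ \ge\ 4\int_{y\in U}(\nabla\sqrt u)^2d\kappa .$$
The entropy decreases at rate $\Pi_V$. By (4) we can fix $s\le t$ with $\Pi_V\le C\beta\langle V\rangle/t$. It suffices to bound the entropy of $\nu_s=\nu T_s$.

Cover the plane by windows of size $\ell$ separated by corridors of width 2. By averaging over integer shifts, we can arrange that the part $U$ of $V$ in the corridors has $\langle U\rangle\le C\langle V\rangle/\ell$. Given $\gamma\cap U$, the measure $\mu$ is a product over the windows. For a product measure, the entropy is at most the sum of the mean entropies in each coordinate given all the others [14]. The chain rule and (4) then give
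$$\operatorname{Ent}(\nu_s|\mu)\le C\beta\langle V\rangle/\ell+\sum_\Lambda\nu_s(\log u_\Lambda),\qquad u_\Lambda=u/G_\Lambda u .\tag{11}$$
The sum runs over the at most $\langle V\rangle$ windows that meet $V$ in positive area.

Where $u_\Lambda>4$ we have $\sqrt u-G_\Lambda\sqrt u\ge\sqrt u/2$. By (3),
$$\nu_s(u_\Lambda>4)\le e^{C\beta\ell}\,\Pi_\Lambda .\tag{12}$$

To control large values of $u_\Lambda$, cut $\Lambda$ into at most $C\ell^2$ cells $\Lambda_i$ of diameter less than $\epsilon$. Let $\varrho_i$ be the conditional $\lambda$-density, under $\nu_s$, of the content of $\Lambda_i$ given the exterior of $\Lambda$ and the earlier cells. Then $u_\Lambda$ is the product of the $\varrho_i$ divided by the conditional Gibbs density. With $R_0=1+2zM$, this gives
$$\log u_\Lambda\le C\beta\ell^2+\sum_i\log_+(\varrho_i/R_0).\tag{13}$$

The function $x\log_+(x/R_0)$ is convex. So the mean of the $i$-th term can only increase if we condition on the whole configuration $\eta$ outside $\Lambda_i$. Under this conditioning, the density is at most 1 at the empty cell, and at most $zMu(\eta\cup y)/u(\eta)$ at $\{y\}$. The mean is therefore at most
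$$M\int_{y\in\Lambda_i}u(\eta\cup y)\log_+\frac{u(\eta\cup y)}{2u(\eta)}\,d\kappa\le2M\,\Pi_{\Lambda_i}.$$

Using (13) on the event in (12), we get $\nu_s(\log u_\Lambda)\le\log4+e^{C\beta\ell}\Pi_\Lambda$. Hence (11) becomes
$$\operatorname{Ent}(\nu_s|\mu)\le C\langle V\rangle\big(\beta/\ell+1+e^{C_2\beta\ell}/t\big).$$
Take $\ell=\lfloor\log t/(C_2\beta)\rfloor$. If this number is zero, part 2 follows directly from (4). ∎

## Appendix C. Local convergence of the approximation process. Proof of Theorem 4

### One step

Let $f$ depend on $Q_r$, with $r\ge1$ and $|f|\le1$. Let $\delta\le\theta\le1$ and $|\beta'-\beta|\le\theta$. We claim that
$$\|P_{\beta',\delta}f-f-\delta Lf\|_\infty\le C\delta\theta M^2r^4 .\tag{14}$$

Given the survivors $\gamma_1$, formula (1) shows that the newborn set $B$ has correlation function
$$\xi\mapsto(z\delta)^{|\xi|}\,\mathbb P\big(\gamma_1\cup B\cup\xi\in\Gamma(V)\,\big|\,\gamma_1\big)\le(z\delta)^{|\xi|}.$$
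In particular, its intensity at $y\in V(\gamma)$ lies between $z\delta(1-z\delta\pi\epsilon^2)$ and $z\delta$. A point $x$ dies with probability $\delta e^{\beta E(x,\gamma\setminus x)}+O(\delta\theta M^2)$, and this probability is at most $C\delta M$. So the number $N$ of births and deaths in $Q_{r+1}$ satisfies $\mathbb EN(N-1)\le C(\delta Mr^2)^2$. Put
$$Y=\sum_{x\in\gamma\setminus\gamma_1}\big(f(\gamma\setminus x)-f(\gamma)\big)+\sum_{y\in B\cap V(\gamma)}\big(f(\gamma\cup y)-f(\gamma)\big).$$
Then $\mathbb EY=\delta Lf(\gamma)+O(\delta\theta M^2r^2)$. The increment $f(\gamma_1\cup B)-f(\gamma)$ equals $Y$ when $N\le1$. Otherwise the two differ by at most $2+2N\le3N(N-1)$. This proves (14).

### The last part of the run

Take the shortest final stretch of the run whose duration $t$ is at least $\Theta^{1/6}$. Then $t\le2\Theta^{1/6}$. Let $\nu$ be the law at its start. Let $F$ depend on $Q_\ell$, with $\ell\le t/2$ and $|F|\le1$.

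Put $r=\ell+vt+1\le CMt$, and let $T'$ and $L'$ refer to $V\cap Q_r$. For $0\le a\le t$ put $f_a=T'_aF$. Since $\|L'\|\le CMr^2$,
$$\|T'_\delta f_a-f_a-\delta L'f_a\|_\infty\le C\delta^2M^2r^4 .\tag{15}$$
The difference $(L-L')f_a$ involves only moves in $Q_r\setminus Q_{r-1}$, whose total rate is at most $CMr$. By Lemma 1, each such move changes $f_a$ by at most $C\ell^2e^{-vt}$. The same lemma gives $\|T'_tF-T_tF\|_\infty\le C\ell^2e^{-vt}$. Telescoping over the steps, with (14) for $\theta=1/\Theta$ and (15), we obtain
$$|\nu_n(F)-\nu T_tF|\le Ct\,\Theta^{-1}M^2r^4+CtMr\ell^2e^{-vt}\le CM^6\Theta^{-1/6}.\tag{16}$$

### Removal of the initial discs

Realize the continuous process started from $\nu$ as follows. Give every initial disc and every birth attempt an independent exponential lifetime of mean $M$. A disc dies when its lifetime expires, and also at the additional rate $e^{\beta E}-1/M\ge0$.

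At time $s=t/2$, delete the surviving initial discs, and call the resulting law $\tilde\nu$. If the process is continued from there, its configuration is always a subset of the birth attempts whose lifetimes have not expired. These attempts form a Poisson process of intensity at most $zM$. The probability that $\gamma\cap U$ belongs to a given set $\mathcal A$ is at most the expected number of subsets of this Poisson process that belong to $\mathcal A$. This number is at most $\int_{\mathcal A}(zM)^{|\eta|}\lambda(d\eta)$. So $\tilde\nu$ is tame, and it does not depend on $F$.

The probability that a deleted disc lies in $Q_{\ell+vs}$ is at most $C(Ms)^2e^{-s/M}$. By Lemma 1,
$$|\nu T_tF-\tilde\nu T_sF|\le C(Ms)^2e^{-s/M}+C\ell^2e^{-vs}\le CM^5/s .$$
Together with (16), this proves the theorem. ∎

## Appendix D. Proof of Theorem 5

We use two examples, both with $V\subset Q_\beta$. By (14) and (15), applied to the whole domain with $\theta=\delta$, the discrete and continuous laws at time $t$ differ in total variation by at most $Ct\delta M^2\beta^4$. Under our assumptions this is less than $1/4$.

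The continuous process started from $\emptyset$ has initial $\mu$-density at most $Z$, and $T_s$ preserves this bound. Its $\lambda$-density therefore satisfies
$$\rho_s(\gamma)\le z^{|\gamma|}e^{-\beta H(\gamma)}\quad\text{for all }s .\tag{17}$$

**The term $\log\beta/\beta$.** Let $V=Q_{\epsilon/4}$, which holds at most one disc. Put $a=\log\beta/\beta$ and $H(\{x\})=-(a-b|x|)_+$. For large $\beta$, conditions (A1)–(A3) hold and $\bar H_{\beta^{-2}}=\min H=-a$. By (17), the event $H\ne0$ has probability at most $z\pi(a/b)^2\beta<1/4$ for the continuous process. Hence $\nu_n(H)\ge\bar H_{\beta^{-2}}+a/2$. This proves the theorem when $\log t\ge c_1\beta^2$, for any fixed $c_1>0$.

**The term $\beta/\log t$.** Assume that $\log t<c_1\beta^2$. For an integer $m\ge2$ let $V=Q_m$, and consider the grid $\{\frac12,1,\dots,\frac m2\}^2$. Let $\chi:\mathbb R^2\to[0,1]$ be a fixed Lipschitz function with $\chi(0)=1$, supported in the disc of radius $\epsilon/4$. For a site $i$ of the grid put
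$$\sigma_i=\sum_{x\in\gamma}\chi(x-i)\in[0,1],\qquad\Sigma=\sum_i\sigma_i .$$
Summing over the edges of the grid, define
$$H=c_0\Big[\sum_{i\sim j}(\sigma_i+\sigma_j-2\sigma_i\sigma_j)-\frac\Sigma{8m}\Big].$$
Conditions (A1)–(A3) hold for a small $c_0$ independent of $m$. The first sum is non-negative, and the full grid has clearance $\beta^{-2}$. So $\bar H_{\beta^{-2}}=\min H=-c_0m/8$. Also, $H\ge-c_0m/16$ whenever $\Sigma\le m^2/2$.

Join each ordered pair of sites by a path along a row and then a column. Each edge is used at most $m^3$ times. Hence every set $S$ of sites has at least $|S|(m^2-|S|)/m^3$ boundary edges. Apply this to the random set containing each site $i$ independently with probability $\sigma_i$, and take expectations:
$$\sum_{i\sim j}(\sigma_i+\sigma_j-2\sigma_i\sigma_j)\ge\frac{\Sigma(m^2-\Sigma)-m^2/4}{m^3}.$$
On the layer $m^2/2-1\le\Sigma\le m^2/2$, the right side is at least $m/8$. So $H\ge c_0m/16$ on this layer.

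The quantity $\Sigma$ can first exceed $m^2/2$ only through a birth from the layer. By (17), the expected number of such births before time $t$ is at most
$$t\,z|V|\,e^{z|V|}e^{-c_0\beta m/16}\le t\,e^{8zm^2-c_0\beta m/16}.$$
Take $m=\lceil64\log t/(c_0\beta)\rceil$. If $c_1$ is small and $\beta$ is large, then $m\le\beta$ and $8zm^2\le c_0\beta m/32$. The expected number is then at most $1/t$. Thus $\nu_n(\Sigma\le m^2/2)\ge1/2$, and
$$\nu_n(H)-\bar H_{\beta^{-2}}\ge\frac{c_0m}{32}\ge c\langle V\rangle\frac\beta{\log t}.$$
Choosing the example that gives the larger term completes the proof. ∎

## References

[1] X. Descombes, R. Minlos, E. Zhizhina. Object extraction using a stochastic birth-and-death dynamics in continuum. INRIA Research Report 6135 (2007); *J. Math. Imaging Vision* 33 (2009).

[2] M. N. M. van Lieshout. Stochastic annealing for nearest-neighbour point processes with application to object recognition. *Adv. Appl. Probab.* 26 (1994), 281–300.

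[3] E. Zhizhina, X. Descombes. Double annealing regimes in the multiple birth-and-death stochastic algorithms. *Markov Process. Related Fields* 18 (2012); HAL hal-00735447.

[4] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13 (1988), 311–329.

[5] D. A. Huse, D. S. Fisher. Residual energies after slow cooling of disordered systems. *Phys. Rev. Lett.* 57 (1986), 2203.

[6] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23 (1971), 87–99.

[7] B. Jahnel, J. Köppl, Y. Steenbeck, A. Zass. Reversible birth-and-death dynamics in continuum: free-energy dissipation and attractor properties. Preprint (2025). See also arXiv:2602.13474.

[8] R. Holley, D. Stroock. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Comm. Math. Phys.* 55 (1977), 37–45.

[9] B. Jahnel, J. Köppl. On the long-time behaviour of reversible interacting particle systems in one and two dimensions. Preprint (2023).

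[10] T. S. Mountford. A coupling of infinite particle systems. *J. Math. Kyoto Univ.* 35 (1995).

[11] A. F. Ramírez, S. R. S. Varadhan. Relative entropy and mixing properties of interacting particle systems. *J. Math. Kyoto Univ.* 36 (1996).

[12] K. Liu, Z. Gong, M. Ueda. Thermodynamic uncertainty relation for arbitrary initial states. *Phys. Rev. Lett.* 125 (2020), 140602.

[13] F. Martinelli. Lectures on Glauber dynamics for discrete spin models. In *Lecture Notes in Math.* 1717, Springer, 1999.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001, Chapter 5.
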